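# A Short Convergence Proof for the Stochastic Proximal Polyak Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp, Gower and Ulbrich (2023) state two main theorems for `ProxSPS`, one for convex and one for weakly convex losses, and analyze the two cases separately. We show that the second analysis is unnecessary. A `ProxSPS` step on a weakly convex problem is *exactly* a `ProxSPS` step on the strongly convex subproblem that defines the Moreau envelope. The convex case, in turn, follows by completing one square.

This recovers the convex theorem verbatim. It also recovers the weakly convex theorem verbatim whenever the objective is nonconvex or the regularizer is only assumed convex. For strongly convex regularizers with large modulus, the published weakly convex bound is false. We give a counterexample and prove the bound, under its original hypotheses, with an asymptotically sharp correction factor.

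## 1 Introduction

We study the stochastic composite problem

$$
\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\qquad f(x):=\mathbb E[f(x;S)], \tag{1}
$$

where $f$ is smooth, $\varphi$ is a convex regularizer, and each loss $f(\cdot;s)$ has a known lower bound $C(s)$. Given $x^0\in\mathbb R^n$, step sizes $\alpha_k>0$ and independent copies $S_0,S_1,\dots$ of $S$, the method `ProxSPS` computes

$$
\begin{aligned}
x^{k+1}&=\operatorname*{arg\,min}_{y}\ f_{x^k}(y;S_k)+\varphi(y)+\frac1{2\alpha_k}\|y-x^k\|^2,\\
f_x(y;s)&:=\max\{f(x;s)+\langle\nabla f(x;s),y-x\rangle,\ C(s)\}.
\end{aligned}\tag{2}
$$

The method is due to Schaipp et al. (2023), whose main results are their Theorems 7 and 8. For $\varphi=0$ it reduces to the capped stochastic Polyak step (Loizou et al., 2021), which is the truncated-model method of Asi & Duchi (2019).

### 1.1 Background and Contributions

**Convex losses.** The usual analysis starts from a three-point inequality. It then absorbs the smoothness error and the gradient noise into the squared step length. Lan (2012) uses this technique for stochastic gradient methods, and Chadha et al. (2021) extend such guarantees to model-based methods. Deterministic methods that minimize an upper bound of the objective have a shorter analysis (Mairal, 2013, Lem. 2.1).

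*Contribution.* We add a random constant to the objective in (2). This leaves the step unchanged and makes the objective an upper bound of $\psi$. Mairal's argument then gives Theorem 7 of Schaipp et al. (2023), which is Theorem 2 below.

**Weakly convex losses.** Davis & Grimmer (2019) apply convex theory to the proximal subproblem, using an algorithm with an inner loop. Davis & Drusvyatskiy (2019) treat single-loop methods by direct estimates, with the Moreau envelope as a potential. Schaipp et al. (2023) follow the second route.

*Contribution.* We show that convex theory applies to the single-loop method itself (Lemma 3). The hypotheses of Theorem 8 of Schaipp et al. (2023) make the proximal subproblem strongly convex and the step size admissible for it. The resulting Theorem 5 proves their statement when $\psi$ is nonconvex or $\varphi$ is only assumed convex, and a corrected statement in general. Proposition 6 shows that a correction is unavoidable.

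Section 2 fixes the setting, and Sections 3 and 4 contain the two one-step arguments. Only the summation over iterations is left to Appendix A.

## 2 Preliminaries

### 2.1 Notation

For a fixed point $x$ and step size $\alpha$, let $x^+$ be the result of one step (2) from $x$ with sample $S$. We write

$$
v(x):=\mathbb E\|\nabla f(x;S)-\nabla f(x)\|^2 .
$$

Step sizes are deterministic, and all functions of the sample are taken to be measurable.

### 2.2 General assumptions

The following assumptions are common to both theorems of Schaipp et al. (2023).

**Assumption 1.** Each $f(\cdot;s)$ is differentiable and bounded below by $C(s)$. The function $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. The function $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, closed and $\lambda$-strongly convex, with $\lambda\ge0$.

**Assumption 2.** There is $\beta\ge0$ with $v(x)\le\beta$ for all $x$.

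### 2.3 Convex analysis

For $m,r\ge0$, a function $h$ is $m$-strongly convex if $h-\frac m2\|\cdot\|^2$ is convex, and $r$-weakly convex if $h+\frac r2\|\cdot\|^2$ is convex. We use three standard facts.

First, $L$-smoothness implies (Beck, 2017, Lem. 5.7)

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{3}
$$

Second, if $z$ minimizes a proper, closed, $m$-strongly convex function $h$, then

$$
h(y)\ge h(z)+\tfrac m2\|y-z\|^2\quad\text{for all }y. \tag{4}
$$

For $m>0$ the minimizer exists and is unique (Beck, 2017, Thm. 5.25).

Third, let $h$ be proper, closed and $r$-weakly convex, and let $\eta>0$ satisfy $\eta r<1$. The Moreau envelope is $\mathrm{env}^\eta_h(x):=\min_y h(y)+\frac1{2\eta}\|y-x\|^2$, and $\mathrm{prox}_{\eta h}(x)$ denotes the minimizer. Then (Davis & Drusvyatskiy, 2019, Lem. 2.2)

$$
\nabla \mathrm{env}^\eta_h(x)=\eta^{-1}\big(x-\mathrm{prox}_{\eta h}(x)\big). \tag{5}
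$$

## 3 The convex case

### 3.1 A majorization view point

The next lemma contains the only estimate of the algorithm that we need. It uses the noise bound at the current point alone.

**Lemma 1.** *Let Assumption 1 hold, let every $f(\cdot;s)$ be convex, and let $x^\star$ minimize $\psi$. Suppose that $v(x)\le\beta$ and $\delta:=\alpha^{-1}-L>0$. Then*

$$
(\alpha^{-1}+\lambda)\,\mathbb E\|x^+-x^\star\|^2+2\,\mathbb E[\psi(x^+)-\psi(x^\star)]\le\alpha^{-1}\|x-x^\star\|^2+\beta/\delta. \tag{6}
$$

*In particular, if $f$ is $\mu$-strongly convex with $\mu\ge0$, then*

$$
(\alpha^{-1}+\mu+2\lambda)\,\mathbb E\|x^+-x^\star\|^2\le\alpha^{-1}\|x-x^\star\|^2+\beta/\delta. \tag{7}
$$

*Proof.* Put $e:=\nabla f(x;S)-\nabla f(x)$ and $\xi:=f(x)-f(x;S)+\frac1{2\delta}\|e\|^2$. The point $x^+$ minimizes the $(\alpha^{-1}+\lambda)$-strongly convex function

$$
M(y):=f_x(y;S)+\varphi(y)+\tfrac1{2\alpha}\|y-x\|^2+\xi .
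$$

Bound $f_x(\cdot;S)$ from below by its affine piece, and $f$ from above by (3). This gives, for all $y$,

$$
\begin{aligned}
M(y)&\ge\psi(y)+\langle e,y-x\rangle+\tfrac\delta2\|y-x\|^2+\tfrac1{2\delta}\|e\|^2\\
&=\psi(y)+\tfrac1{2\delta}\|e+\delta(y-x)\|^2\ \ge\ \psi(y).
\end{aligned}
$$

Both pieces of $f_x(\cdot;S)$ lie below the convex function $f(\cdot;S)$. Hence $M\ge\psi$ and (4), applied to $M$, yield

$$
\psi(x^+)+\tfrac{\alpha^{-1}+\lambda}2\|x^+-x^\star\|^2\le M(x^\star)\le f(x^\star;S)+\varphi(x^\star)+\tfrac1{2\alpha}\|x-x^\star\|^2+\xi .
$$

Since $\mathbb E\xi\le\beta/(2\delta)$, taking expectations proves (6). Applying (4) to the $(\mu+\lambda)$-strongly convex function $\psi$ turns (6) into (7). ∎

### 3.2 Convergence analysis

Summing Lemma 1 over the iterations gives the first main result; see Appendix A.1.

**Theorem 2** (Schaipp et al., 2023, Thm. 7). *Let Assumptions 1 and 2 hold, let every $f(\cdot;s)$ be convex, and let $x^\star$ minimize $\psi$. Let $\theta>1$ and $\alpha_kL\le1-\theta^{-1}$ for all $k$. Then*

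$$
(1+\alpha_k\lambda)\,\mathbb E\|x^{k+1}-x^\star\|^2\le\mathbb E\|x^k-x^\star\|^2+2\alpha_k\mathbb E[\psi(x^\star)-\psi(x^{k+1})]+\theta\beta\alpha_k^2. \tag{8}
$$

*In addition, the following hold for every $K\ge1$.*

*a) If $\lambda>0$ and $\alpha_k=\frac1{\lambda(k+k_0)}$ with $k_0\ge1$, then*

$$
\mathbb E\Big[\psi\Big(\frac1K\sum_{k=0}^{K-1}x^{k+1}\Big)-\psi(x^\star)\Big]\le\frac{\lambda k_0}{2K}\|x^0-x^\star\|^2+\frac{\theta\beta(1+\ln K)}{2\lambda K}.
$$

*b) If $\lambda=0$ and $\alpha_k=\frac\alpha{\sqrt{k+1}}$, then*

$$
\mathbb E\Big[\psi\Big(\frac{\sum_{k=0}^{K-1}\alpha_kx^{k+1}}{\sum_{k=0}^{K-1}\alpha_k}\Big)-\psi(x^\star)\Big]\le\frac{\|x^0-x^\star\|^2}{4\alpha(\sqrt{K+1}-1)}+\frac{\theta\beta\alpha(1+\ln K)}{4(\sqrt{K+1}-1)}.
$$

*c) If $f$ is $\mu$-strongly convex with $\mu\ge0$ and $\mu+2\lambda>0$, and $\alpha_k=\alpha$, then*

$$
\mathbb E\|x^K-x^\star\|^2\le(1+\alpha(\mu+2\lambda))^{-K}\|x^0-x^\star\|^2+\frac{\theta\beta\alpha}{\mu+2\lambda}.
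$$

## 4 The weakly convex case

In this section Assumptions 1 and 2 hold, each $f(\cdot;s)$ is $\rho_s$-weakly convex, and $\rho:=\mathbb E[\rho_S]<\infty$. We fix $\theta>1$ and $\eta>0$, and impose on $\eta$ and the step size $\alpha$ the conditions

$$
\kappa:=\eta^{-1}+\lambda-\rho>0,\qquad 0<\alpha\le\frac{1-\theta^{-1}}{L+\eta^{-1}}. \tag{9}
$$

These are equivalent to condition (25) of Schaipp et al. (2023). The constant $1-\eta(\rho-\lambda)$ in their bounds equals $\eta\kappa$. Since $\psi$ is $\max\{\rho-\lambda,0\}$-weakly convex, (5) applies to $\psi$.

### 4.1 Reduction to the convex case

A step from $x$ sees the loss only through its value at $x$, its gradient at $x$, and $C(s)$. It therefore cannot detect a nonnegative multiple of $\|\cdot-x\|^2$ added to the loss. We may also move such a quadratic between the proximal term and the regularizer.

**Lemma 3.** *Let (9) hold, fix $x$, and define*

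$$
\tilde f(y;s):=f(y;s)+\tfrac{\rho_s}2\|y-x\|^2,\qquad
\tilde\varphi(y):=\varphi(y)+\tfrac{\eta^{-1}-\rho}2\|y-x\|^2,\qquad
\tilde\alpha^{-1}:=\alpha^{-1}-\eta^{-1}+\rho .
$$

*(i) With the same lower bounds $C(s)$, these data satisfy the hypotheses of Lemma 1 at $x$, with $\tilde\lambda=\kappa$, $\tilde\delta\ge1/(\theta\alpha)$ and minimizer $\hat x:=\mathrm{prox}_{\eta\psi}(x)$.*

*(ii) For every sample, the `ProxSPS` step from $x$ for these data is $x^+$.*

*Proof.* (i) Each $\tilde f(\cdot;s)$ is convex, differentiable and at least $C(s)$. Their mean $f+\frac\rho2\|\cdot-x\|^2$ is $(L+\rho)$-smooth, and $\tilde\varphi$ is proper, closed and $\kappa$-strongly convex. Gradients at $x$ are unchanged, so $\tilde v(x)=v(x)\le\beta$. By (9),

$$
\tilde\delta=\tilde\alpha^{-1}-(L+\rho)=\alpha^{-1}-(L+\eta^{-1})\ge1/(\theta\alpha),
$$

which also shows $\tilde\alpha>0$. The new objective is $\psi+\frac1{2\eta}\|\cdot-x\|^2$, and its minimizer is $\hat x$.

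(ii) We have $\tilde f_x(\cdot;s)=f_x(\cdot;s)$, and the changes to $\varphi$ and $\alpha^{-1}$ cancel in (2). Both steps thus minimize the same function. ∎

**Corollary 4.** *Let (9) hold and put $w:=\frac{2\alpha}{1+\alpha(\lambda+\kappa)}$. For every $x$,*

$$
\mathbb E\,\mathrm{env}^\eta_\psi(x^+)+\frac{\eta\kappa w}2\|\nabla\mathrm{env}^\eta_\psi(x)\|^2\le\mathrm{env}^\eta_\psi(x)+\frac{\theta\beta\alpha w}{4\eta}. \tag{10}
$$

*Proof.* Apply (7) with $\mu=0$ to the data of Lemma 3. Since $\tilde\alpha^{-1}+2\kappa=\alpha^{-1}+\lambda+\kappa=2/w$, it gives

$$
\mathbb E\|x^+-\hat x\|^2\le(1-\kappa w)\|x-\hat x\|^2+\tfrac12\theta\beta\alpha w .
$$

By definition, $\mathrm{env}^\eta_\psi(z)\le\psi(\hat x)+\frac1{2\eta}\|z-\hat x\|^2$ for all $z$, with equality at $z=x$. Taking $z=x^+$, we obtain

$$
\mathbb E\,\mathrm{env}^\eta_\psi(x^+)-\mathrm{env}^\eta_\psi(x)\le-\frac{\kappa w}{2\eta}\|x-\hat x\|^2+\frac{\theta\beta\alpha w}{4\eta}.
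$$

By (5), this is (10). ∎

### 4.2 Convergence analysis

Summing (10) gives the second main result; see Appendix A.2.

**Theorem 5.** *In the setting of this section, let every $\alpha_k$ satisfy (9) and let $\inf\psi>-\infty$. For $K\ge1$ put*

$$
\Delta:=\mathrm{env}^\eta_\psi(x^0)-\inf\psi,\qquad
w_k:=\frac{2\alpha_k}{1+\alpha_k(\lambda+\kappa)},\qquad
\omega:=\max\Big\{1,\ \max_{k<K}\frac{1+\alpha_k(\lambda+\kappa)}2\Big\},
$$

*and write $G_k:=\mathbb E\|\nabla\mathrm{env}^\eta_\psi(x^k)\|^2$. Then*

$$
\sum_{k=0}^{K-1}w_kG_k\le\frac{2\Delta}{\eta\kappa}+\frac{\theta\beta}{\eta^2\kappa}\sum_{k=0}^{K-1}\frac{\alpha_kw_k}2, \tag{11}
$$

*and consequently*

$$
\sum_{k=0}^{K-1}\alpha_kG_k\le\omega\Big[\frac{2\Delta}{\eta\kappa}+\frac{\theta\beta}{\eta^2\kappa}\sum_{k=0}^{K-1}\alpha_k^2\Big]. \tag{12}
$$

*For $\alpha_k=\alpha/\sqrt{k+1}$,*

$$
\min_{k<K}G_k\le\omega\Big[\frac{\Delta}{\alpha\eta\kappa(\sqrt{K+1}-1)}+\frac{\theta\beta}{2\eta^2\kappa}\,\frac{\alpha(1+\ln K)}{\sqrt{K+1}-1}\Big]. \tag{13}
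$$

*For $\alpha_k=\alpha/\sqrt K$ and $x^K_\sim$ drawn uniformly from $x^0,\dots,x^{K-1}$,*

$$
\mathbb E\|\nabla\mathrm{env}^\eta_\psi(x^K_\sim)\|^2\le\omega\Big[\frac{2\Delta}{\alpha\eta\kappa\sqrt K}+\frac{\theta\beta}{\eta^2\kappa}\,\frac\alpha{\sqrt K}\Big]. \tag{14}
$$

*Finally, $\omega=1$ whenever $2\lambda\le L+\rho$. This includes the case $\lambda=0$ and every case in which $\psi$ is not convex.*

**Remark 1.** Theorem 8 of Schaipp et al. (2023) has the same hypotheses and asserts (12)–(14) with $\omega$ replaced by $1$. For arbitrary $\lambda$, we recover this assertion as soon as $\alpha_k(\lambda+\kappa)\le1$ for all $k$. In (14), that holds for all $K\ge\alpha^2(\lambda+\kappa)^2$.

### 4.3 Comparison to existing theory

We first show that the factor $\omega$ cannot be removed.

**Proposition 6.** *Each of (12)–(14) can fail if $\omega$ is replaced by $1$, or by any other absolute constant. There are instances with $\omega\to\infty$ along which the ratio of the two sides of (12) tends to $1$.*

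*Proof.* Take $n=1$, $f(x;s)=x^2/2$, $C(s)=0$ and $\varphi(x)=\lambda x^2/2$ with $\lambda\ge2$. Then $L=1$ and $\rho=\beta=0$. The choices $\eta=1$, $\theta=2$ and $\alpha_0=1/4$ satisfy (9) with $\kappa=1+\lambda$.

Let $x^0=1$ and $K=1$, so that both step size schedules apply with $\alpha=1/4$. Since $\psi(x)=\kappa x^2/2$, we have $\mathrm{env}^\eta_\psi(x)=\frac{\kappa x^2}{2(1+\kappa)}$. Therefore

$$
R:=\frac{\alpha_0G_0}{2\Delta/(\eta\kappa)}=\frac{\kappa^2}{4(1+\kappa)},\qquad\omega=\frac{2\kappa+3}8 .
$$

With a constant $c$ in place of $\omega$, (12) and (14) assert $R\le c$, while (13) asserts $R\le c/(2\sqrt2-2)<1.21\,c$. For $\lambda=8$ we have $R=81/40$, so all three fail with $c=1$. As $\lambda\to\infty$, we have $R\to\infty$ and $R/\omega\to1$. ∎

The discrepancy comes from one line in Appendix A.3 of Schaipp et al. (2023). In our notation, it uses $-\alpha_k\kappa/(1+\alpha_k\lambda)\le-\alpha_k\kappa$, which holds only for $\lambda=0$. If the denominator is kept, their argument gives (11) with $\alpha_k/(1+\alpha_k\lambda)$ in place of $w_k$ on the left and of $w_k/2$ on the right. Inequality (11) implies this repaired bound for every $\lambda$. Indeed, (9) gives $0<\alpha_k\kappa\le1+\alpha_k\lambda$, and hence

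$$
w_k\ \ge\ \frac{\alpha_k}{1+\alpha_k\lambda}\ \ge\ \frac{w_k}2 .
$$

We next compare the proofs. The original one establishes a weakly convex model bound and a three-point inequality (Lemmas 2 and 6 there). It then applies smoothness and Young's inequality once for each theorem, each time tracking the coefficient of $\|x^{k+1}-x^k\|^2$. The weakly convex part also compares $\psi(x^{k+1})$ with the value of $\psi$ at the proximal point.

Our Lemma 1 has the same elementary ingredients as their convex part, with the completed square in the role of Young's inequality. Because it compares functions before inserting iterates, there is no step length to track. The main saving is Lemma 3, which replaces the entire second estimate by a substitution.

Related analyses also estimate the nonconvex step directly. For linear models with bounded variance, see Davis & Drusvyatskiy (2019, Cor. 3.6) and Davis et al. (2018, Sec. 6). Schaipp et al. (2026) analyze unregularized model-based methods through a stability index, with separate base lemmas for the convex and weakly convex cases (Lemmas 3.2 and 3.5 there).

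Convexifying a sampled loss by a quadratic centered at the iterate is a known device (Duchi & Ruan, 2018). The passage from distances to the envelope in Corollary 4 is due to Davis & Drusvyatskiy (2019). We do not know of an earlier use of the exact identity in Lemma 3 to deduce the weakly convex guarantee from the convex one.

## 5 Conclusion

Both convergence theorems for `ProxSPS` rest on one inequality for convex problems. Applied to $\psi$, it gives the convex rates. Applied to the proximal subproblem at the current iterate, it gives descent of the Moreau envelope, including the correction that strongly convex regularizers require.

## A Missing Proofs

Since $S_k$ is independent of $x^k$, we may apply (6), (7) and (10) conditionally on $x^k$ and then take expectations. All terms are nonnegative, once $\inf\psi$ is subtracted from both sides of (10). By induction on $k$, all these expectations are finite.

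Sums below run over $k=0,\dots,K-1$. Comparison with integrals gives

$$
\sum\frac1{k+1}\le1+\ln K,\qquad\sum\frac1{\sqrt{k+1}}\ge2(\sqrt{K+1}-1). \tag{15}
$$

### A.1 Proof of Theorem 2

Put $d_k:=\mathbb E\|x^k-x^\star\|^2$ and $r_k:=\mathbb E[\psi(x^{k+1})-\psi(x^\star)]$. The step size condition says $\alpha_k^{-1}-L\ge1/(\theta\alpha_k)$, so (6) gives

$$
2r_k\le\alpha_k^{-1}d_k-(\alpha_k^{-1}+\lambda)d_{k+1}+\theta\beta\alpha_k. \tag{16}
$$

Multiplying by $\alpha_k$ proves (8).

a) Here $\alpha_k^{-1}+\lambda=\alpha_{k+1}^{-1}$, so (16) telescopes to $2\sum r_k\le\lambda k_0d_0+\theta\beta\sum\alpha_k$. Divide by $2K$, and use Jensen's inequality, $k_0\ge1$ and (15).

b) Here (8) telescopes to $2\sum\alpha_kr_k\le d_0+\theta\beta\sum\alpha_k^2$. Divide by $2\sum\alpha_k$, and use Jensen's inequality and (15).

c) Put $q:=1+\alpha(\mu+2\lambda)$ and $b:=\theta\beta\alpha/(\mu+2\lambda)$. By (7), $qd_{k+1}\le d_k+\theta\beta\alpha^2$, that is, $q(d_{k+1}-b)\le d_k-b$. Hence $d_K\le q^{-K}d_0+b$. ∎

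### A.2 Proof of Theorem 5

Sum (10) along the iterates, use $\mathrm{env}^\eta_\psi\ge\inf\psi$, and multiply by $2/(\eta\kappa)$. This gives (11). The inequalities $\alpha_k\le\omega w_k$ and $w_k\le2\alpha_k$ then give (12).

Dividing (12) by $\sum\alpha_k$ bounds a weighted average of the $G_k$. For $\alpha_k=\alpha/\sqrt{k+1}$, this and (15) prove (13). For $\alpha_k=\alpha/\sqrt K$, the average is uniform, $\sum\alpha_k=\alpha\sqrt K$ and $\sum\alpha_k^2=\alpha^2$, which proves (14).

If $2\lambda\le L+\rho$, then $\lambda+\kappa=2\lambda-\rho+\eta^{-1}\le L+\eta^{-1}$. By (9), $\alpha_k(\lambda+\kappa)<1$, and so $\omega=1$.

Finally, $f$ is both $\rho$-weakly convex and, being $L$-smooth, $L$-weakly convex. If $\psi$ is not convex, we must therefore have $\lambda<\min\{\rho,L\}$, and hence $2\lambda<L+\rho$. ∎
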